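\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Long-run selection of mean-field equilibria for two-sided singular controls of L\'evy processes with a slowly updated index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary mean-field game in which a L\'evy process is controlled from both sides can have several equilibria. We ask which of them a large finite population plays in the long run. The cost is uniformly convex in the state, and the players interact through a scalar index, an exponentially weighted time average of a Lipschitz statistic of their states. If the updating rate is below a threshold independent of the number $N$ of players and of the discount rate $\epsilon\in(0,1]$, there is a unique open-loop Nash equilibrium. In the long run it satisfies the mean-field equilibrium equation up to an error $O(N^{-1/2})$.

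For processes with unbounded variation or arbitrarily small jumps of both signs, and a statistic that is not constant on any optimal band, we construct a quasi-potential from exponential moments of the reflected process. Suppose that it has a strict global minimum at an isolated equilibrium which the index can reach from everywhere. Then, for every fixed and small enough updating rate, long-run Nash play converges to this equilibrium as $N\to\infty$, from all initial conditions. The other stable equilibria are metastable. The result covers discounted equilibria and, as the discount vanishes, ergodic ones. It needs no monotonicity, complementarity or potential structure.
\end{abstract}

\section{Introduction}

A mean-field game replaces a game with many symmetric players by a fixed point problem for a single one; see \cite{LL} and \cite{CD}. For singular controls much of the theory concerns stationary games, in which the player faces a long-run average of the population. We refer to \cite{CDF}, \cite{CMO} and \cite{CS}.

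We start from the game of \cite{O}. A player moves a L\'evy process up and down at proportional costs and pays a running cost $c(x,p)$, where $p$ is the stationary mean of a statistic $f$ of the population. By \cite{MO}, the best response to $p$ is reflection in an interval. It produces a new stationary mean $R(p)$, and the equilibria are the fixed points of $R$. Oli\'u proves that they exist and shows by an example that there may be several. Under further restrictions, he proves that each gives an approximate Nash equilibrium of a finite game. As in the general theory of \cite{La}, approximate equilibria therefore do not distinguish between them. Our question is which of them arises from \emph{exact} equilibria.

To pose it, we replace the stationary mean by a long-run average that players can observe: an index that averages past values of $f$ over the population, with weights $\kappa e^{-\kappa u}$. This is the sticky price mechanism of \cite{FK87}. It leaves the stationary mean-field equilibria unchanged, whatever the value of $\kappa>0$.

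For small $\kappa$ the answer is the following. Let $Z(p)$ be the optimally reflected process for the constant index $p$, and let $\vartheta(p)$ be the solution $\theta$ of
\[
\lim_{T\to\infty}\frac1{\theta T}\log\E\exp\Big(\theta\int_0^Tf(Z_t(p))\,dt\Big)=p,
\]
where the left side means $R(p)$ at $\theta=0$. The mean-field equilibria are the critical points of a primitive $W$ of $\vartheta$. Under the hypotheses of Theorem~\ref{T:select}, \emph{the Nash equilibrium selects the global minimizer of $W$}. Here $\kappa$ is fixed, time tends to infinity first, and then $N\to\infty$. Every other stable equilibrium can last for a time exponential in $N$, so the two limits do not commute. The rule cannot be read off from $R$: we give two L\'evy processes with the same map $R$ and the same equilibrium costs that select different equilibria.

The closest selection results that we know in mean-field games have a finite horizon and use a special structure. They concern a linear-quadratic model \citep{DF}, a two-state model \citep{CDFP}, finite state potential games with vanishing common noise \citep{CeD}, and submodular potential games \citep{Sub}. For a stopping game, \cite{NST} study which equilibria are limits of exact ones. To our knowledge, no rule by which exact Nash equilibria select among stationary equilibria was available without monotone or potential structure.

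The idea that rare fluctuations choose between stable states is that of stochastic stability, due to \cite{FY} and \cite{KMR}; see also the escape dynamics of \cite{CWS}. In those works the agents follow a prescribed adaptive rule. Our $W$ is the quasi-potential suggested by the averaging theory in \cite[Chapter 7]{FW}, and exponential test functions are a standard tool \citep{FeK}. The additional difficulty here is that the dynamics is not prescribed. The players anticipate the fluctuations, and their discount rate may be much smaller than $\kappa$, or even than the frequency of transitions. Moreover, mean square approximations are too weak for events of probability $e^{-cN}$. The two-sided singular control resolves both problems. A large movement of the noise forces the player to act, and this fixes the marginal cost. We deduce that the equilibrium barriers stay close to the stationary ones \emph{along almost every path}, uniformly in the discount rate.

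As in \cite{O}, the interaction is scalar and the equilibria are open-loop. We make no claim about a rapidly updated index, or about strategies that punish deviations, for which see \cite{CR}.

Section~\ref{S:frame} contains the model and the results. Section~\ref{S:best} studies best responses in a random environment. Section~\ref{S:nash} constructs the Nash equilibrium, Section~\ref{S:select} proves the selection rule, and Section~\ref{S:ex} gives examples.

\section{Framework and main results}\label{S:frame}

\subsection{Noise, controls and stationary equilibria}

Let $X$ be a real L\'evy process with $X_0=0$, finite mean and jump measure $\Pi$, such that neither $X$ nor $-X$ is a subordinator. The filtration $(\mathcal F_t)$ satisfies the usual conditions and may carry additional randomness. Increments of the noise after time $t$ are independent of $\mathcal F_t$, and we write $\E_t=\E(\cdot\mid\mathcal F_t)$.

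An \emph{admissible control} is a pair $(U,D)$ of adapted, nonnegative, nondecreasing and right-continuous processes with $\E(U_t+D_t)<\infty$ for all $t$. We set $U_{0-}=D_{0-}=0$. The controlled process is
\[
Y_t=x+X_t+U_t-D_t .
\]
Fix prices $q_u,q_d>0$ and put $\bar q=\max(q_u,q_d)$. The next assumption is in force throughout.

\begin{assumption}\label{A:1}
\textup{(i)} The function $f$ is $\ell$-Lipschitz on $\R$, with values in a compact interval $I$ of length $|I|>0$.

\textup{(ii)} The cost $c\colon\R\times I\to[0,\infty)$ is continuous and differentiable in $x$. Its derivative $c_x$ is locally Lipschitz on $\R\times I$, and for some $\lambda>0$,
\[
c_x(x,p)-c_x(x',p)\ge\lambda(x-x'),\qquad x\ge x',\ p\in I .
\]
\end{assumption}

An \emph{environment} is a progressively measurable process $y$ with values in $I$. For $\epsilon\in[0,1]$ let
\[
J^T_\epsilon(x,U,D;y)=\E\int_{[0,T]}e^{-\epsilon t}\big(c(Y_t,y_t)\,dt+q_u\,dU_t+q_d\,dD_t\big).
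\]
The discounted cost is $J_\epsilon=\lim_{T}J_\epsilon^T$ for $\epsilon>0$. The ergodic cost is $J_0=\limsup_TJ_0^T/T$.

\begin{proposition}\label{P:band}
For $(\epsilon,p)\in[0,1]\times I$ there is exactly one interval $B_\epsilon(p)=[a_\epsilon(p),b_\epsilon(p)]$ such that reflection in it minimizes $J_\epsilon(x,\cdot\,;p)$ for every $x$. It has positive length, and its endpoints are Lipschitz in $(\epsilon,p)$.
\end{proposition}

The optimality of reflection is due to \cite{MO}, under slightly different hypotheses. We include a proof, since we need its ingredients.

Let $Z(\epsilon,p)$ be the reflection of $X$ in the band $B_\epsilon(p)$, started at the lower endpoint. Let $R_\epsilon(p)$ be the mean of $f$ under its stationary law. By Proposition~\ref{P:band}, the $\epsilon$-discounted equilibria of \cite{O}, and the ergodic ones when $\epsilon=0$, are the bands $B_\epsilon(p)$ with
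\[
R_\epsilon(p)=p .
\]
We also call such a number $p$ an \emph{equilibrium}.

\begin{remark}
All bands lie in an interval $[-M,M]$ that depends on $c$ only through $\lambda$ and $\sup_p|c_x(0,p)|$; see Lemma~\ref{L:response}. In the examples of \cite{O}, including the numerical one with several equilibria, $f$ can thus be truncated outside $[-M,M]$ without changing the equilibria. They then satisfy Assumption~\ref{A:1}, and also Assumption~\ref{A:2} below.
\end{remark}

\subsection{The finite-player game}

Let $N\ge2$ and $\kappa>0$, and let $(X^1,\dots,X^N)$ be a L\'evy process whose coordinates are independent copies of $X$. The initial data are $x_1,\dots,x_N\in\R$ and $p_0\in I$. Player $i$ chooses an admissible control, adapted to the whole filtration, and has state $Y^i=x_i+X^i+U^i-D^i$. She faces the index of her opponents,
\begin{equation}\label{E:pi}
p^i_t=e^{-\kappa t}p_0+\int_0^t\kappa e^{-\kappa(t-u)}\frac1{N-1}\sum_{j\ne i}f(Y^j_u)\,du .
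\end{equation}
A \emph{Nash equilibrium} with discount $\epsilon>0$ is a vector of controls in which each $(U^i,D^i)$ minimizes $J_\epsilon(x_i,\cdot\,;p^i)$. The \emph{index} of the population is $p_t=N^{-1}\sum_ip^i_t$. It takes values in $I$ and satisfies
\begin{equation}\label{E:p}
\dot p_t=\kappa\Big(\frac1N\sum_{i=1}^Nf(Y^i_t)-p_t\Big),\qquad |\dot p_t|\le\kappa|I|,\qquad |p^i_t-p_t|\le\frac{|I|}N .
\end{equation}
We write $Z^i(\epsilon,p)$ for the process $Z(\epsilon,p)$ driven by $X^i$. The long-run size of a bounded process $\xi$ is measured by the seminorm
\[
\|\xi_t\|_*=\Big(\limsup_{S\to\infty}\frac1S\int_0^S\E\xi_t^2\,dt\Big)^{1/2}.
\]

\subsection{Main results}

\begin{theorem}\label{T:nash}
There are $\kappa_0\in(0,1]$ and $C<\infty$ with the following property. For all $\kappa\le\kappa_0$, $\epsilon\in(0,1]$, $N\ge2$ and all initial data, the game has a unique Nash equilibrium, and
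\[
\|R_\epsilon(p_t)-p_t\|_*+\max_i\|Y^i_t-Z^i_t(\epsilon,p_t)\|_*\le\frac C{\sqrt N}.
\]
\end{theorem}

So in the long run the population is mostly near the set of stationary equilibria. To say near which one, fix $\epsilon\in[0,1]$.

\begin{assumption}\label{A:2}
\textup{(i)} Either $X$ has unbounded variation, or $\Pi$ charges both $(0,u)$ and $(-u,0)$ for every $u>0$.

\textup{(ii)} For every $p\in I$, the function $f$ is not constant on $B_\epsilon(p)$.
\end{assumption}

Define
\begin{equation}\label{E:Lambda}
\Lambda(p,\theta)=\lim_{T\to\infty}\frac1T\log\E\exp\Big(\theta\int_0^Tf(Z_t(\epsilon,p))\,dt\Big).
\end{equation}
Put $G(p,\theta)=\Lambda(p,\theta)/\theta$ for $\theta\neq0$, and $G(p,0)=R_\epsilon(p)$. By Lemma~\ref{L:Lambda}, the limit exists and $G(p,\cdot)$ is an increasing bijection from $\R$ onto the open interval between $\min_{B_\epsilon(p)}f$ and $\max_{B_\epsilon(p)}f$. Define $\vartheta(p)$ by
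\[
G(p,\vartheta(p))=p,
\]
with $\vartheta(p)=+\infty$ if $p\ge\max_{B_\epsilon(p)}f$ and $\vartheta(p)=-\infty$ if $p\le\min_{B_\epsilon(p)}f$. The map $\vartheta\colon I\to[-\infty,\infty]$ is continuous and has the sign of $p-R_\epsilon(p)$.

\begin{definition}\label{D:dom}
A point $p^*\in I$ is \emph{dominant} if

\textup{(a)} $\vartheta(p)>-\infty$ for $p\ge p^*$, and $\vartheta(p)<+\infty$ for $p\le p^*$;

\textup{(b)} the \emph{quasi-potential} $W(p)=\int_{p^*}^p\vartheta(z)\,dz$ lies in $[0,\infty]$ for all $p\in I$.

\noindent It is \emph{strictly dominant} if moreover $W(p)>0$ for $p\ne p^*$.
\end{definition}

A dominant point is interior to $I$ by (a), and is then an equilibrium by (b). There is at most one strictly dominant point. If $\vartheta$ is finite between the smallest and the largest equilibrium, dominant points exist: they are the minimizers of a primitive of $\vartheta$ on that interval. Condition (a) says that the index can reach $p^*$ from everywhere; see Remark~\ref{R:trap}.

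In the next two theorems the $N$-player game has discount $\epsilon_N\in(0,1]$, where $\epsilon_N\to\epsilon$ at an arbitrary speed, and the players use the Nash equilibrium.

\begin{theorem}[Selection]\label{T:select}
Let Assumption~\ref{A:2} hold, and let $p^*$ be strictly dominant and isolated among the equilibria. There is $\kappa_1\in(0,\kappa_0]$ such that, for every fixed $\kappa\le\kappa_1$,
\[
\lim_{N\to\infty}\Big(\|p_t-p^*\|_*+\max_i\|Y^i_t-Z^i_t(\epsilon,p^*)\|_*\Big)=0,
\]
uniformly in the initial data. If $\liminf_{p\to p^*}|R_\epsilon(p)-p|/|p-p^*|>0$, the rate is $O(N^{-1/2}+|\epsilon_N-\epsilon|)$.
\end{theorem}

The function $\vartheta$ also gives the frequency and the lifetime of the other equilibria. Write
\[
n=\frac N\kappa,\qquad \mu_S(A)=\frac1S\int_0^S\P(p_t\in A)\,dt .
\]
A statement holds \emph{eventually} if there are $\kappa_1\in(0,\kappa_0]$ and $N_1$ such that it holds for all $\kappa\le\kappa_1$, all $N\ge N_1$ and all initial data.

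\begin{theorem}\label{T:ld}
Let Assumption~\ref{A:2} hold.

\textup{(i)} Let $p^*$ be dominant, let $A\subset I$ be a compact interval of positive length, and let $w\in\R$. If $w<\min_AW$, then eventually
\[
\limsup_{S\to\infty}\mu_S(A)\le e^{-nw}.
\]
If $w>\min_AW$ and $\vartheta$ is finite on the convex hull of $A\cup\{p^*\}$, then eventually
\[
\liminf_{S\to\infty}\mu_S(A)\ge e^{-nw}.
\]

\textup{(ii)} Let $z_-<p^\circ<z_+$ be points of $I$. Suppose that $\vartheta$ is finite on $[z_-,z_+]$, negative on $(z_-,p^\circ)$ and positive on $(p^\circ,z_+)$. Put $w^\circ=\min_\pm\int_{p^\circ}^{z_\pm}\vartheta(z)\,dz$. Let $p_0=p^\circ$ and let $\tau$ be the exit time of the index from $(z_-,z_+)$. For $0<\eta<w^\circ$, eventually
\[
\P\big(e^{n(w^\circ-\eta)}\le\tau\le e^{n(w^\circ+\eta)}\big)\ge1-e^{-n\eta/2}.
\]
\end{theorem}

Part (ii) applies around every \emph{stable} equilibrium, meaning an isolated one at which $R_\epsilon(p)-p$ passes from positive to negative.

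\section{Best responses in a random environment}\label{S:best}

\subsection{Approximate reflection}

The reflection of a c\`adl\`ag path in an interval exists, is unique, and is a $2$-Lipschitz function of the path in the uniform norm \citep{KLRS}. For a L\'evy process with finite mean, the reflected process has a stationary law, the reflecting controls are admissible, and $\E U_T/T$ and $\E D_T/T$ have finite limits \citep{AAGP}.

Call a controlled path $Y$ a \emph{$\delta$-reflection} in $[a,b]$ on a time interval if, on that interval, $a-\delta\le Y\le b+\delta$, the measure $dU$ is carried by $\{Y\le a+\delta\}$, and $dD$ is carried by $\{Y\ge b-\delta\}$. Reflection is the case $\delta=0$.

\begin{lemma}\label{L:refl}
Let $Y$ be a $\delta$-reflection and $Y'$ a reflection in $[a,b]$ on $[s,t]$, driven by the same noise. Then $(Y-Y'-\delta)^+$ and $(Y'-Y-\delta)^+$ are nonincreasing. In particular $|Y_t-Y'_t|\le\max(\delta,|Y_s-Y'_s|)$.
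\end{lemma}

\begin{proof}
Let $\Delta=Y-Y'$, so that $d\Delta=(dU+dD')-(dD+dU')$. The measure $dU+dD'$ does not charge $\{\Delta>\delta\}$. For the convex function $\phi(z)=((z-\delta)^+)^2$ and $u<u'$, this gives
\[
\phi(\Delta_{u'})-\phi(\Delta_u)\le\int_{(u,u']}\phi'(\Delta)\,d\Delta\le0 .
\]
The other claim is symmetric.
\end{proof}

Thus reflections in one interval are ordered like their starting points. They are also Lipschitz in the starting point and in the barriers, uniformly in time.

\subsection{The adjoint process}

Fix $\epsilon\in[0,1]$, an environment $y$ and a control. An \emph{adjoint process} is an adapted c\`adl\`ag process $V$ with values in $[-q_u,q_d]$ such that
\begin{equation}\label{E:adj}
\begin{gathered}
V_t+\int_0^t\big(c_x(Y_u,y_u)-\epsilon V_u\big)\,du\quad\text{is a martingale},\\
dU\text{ is carried by }\{V=-q_u\},\qquad dD\text{ is carried by }\{V=q_d\}.
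\end{gathered}
\end{equation}
These are first order conditions in the style of \cite{BR}. The process $V$ plays the role of the value of the Dynkin game in \cite{MO}. By right-continuity,
\begin{equation}\label{E:charge}
V_\tau=q_d\quad\text{whenever $dD$ charges $[\tau,\tau+u]$ for every $u>0$},
\end{equation}
and likewise for $dU$ and $-q_u$.

We use integration by parts in the following form. Let $\Psi$ and $k$ be bounded, with $\Psi+\int k\,dt$ a c\`adl\`ag martingale. Let $\Delta$ be adapted and right-continuous, with $\Delta_{0-}=0$ and integrable variation on $[0,T]$. Then for $\beta\ge0$,
\begin{equation}\label{E:ibp}
e^{-\beta T}\E(\Psi_T\Delta_T)=\E\int_{[0,T]}e^{-\beta t}\big(\Psi_t\,d\Delta_t-(k_t+\beta\Psi_t)\Delta_t\,dt\big).
\end{equation}

\begin{lemma}\label{L:response}
There is $M$, depending only on $X$, $q_u$, $q_d$, $\lambda$ and $\sup_I|c_x(0,\cdot)|$, with the following property. For every $\epsilon\in(0,1]$, $x$ and $y$, there is a unique optimal control. It has an adjoint process, and $|Y_t|\le M$ for all $t\ge0$. Conversely, a control with bounded $Y$ and an adjoint process is optimal.
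\end{lemma}

\begin{proof}
\emph{Sufficiency and uniqueness.} Let $Y$ be bounded with adjoint process $V$. Let $(\hat U,\hat D)$ be another control, and put $\Delta=\hat Y-Y$. By \eqref{E:adj},
\[
V\,d\Delta+q_u\,d(\hat U-U)+q_d\,d(\hat D-D)=(V+q_u)\,d\hat U+(q_d-V)\,d\hat D\ge0 .
\]
Uniform convexity and \eqref{E:ibp} with $\beta=\epsilon$ give, also when $\epsilon=0$,
\begin{equation}\label{E:verif}
J^T_\epsilon(\hat U,\hat D)-J^T_\epsilon(U,D)\ge\frac\lambda2\int_0^Te^{-\epsilon t}\E\Delta_t^2\,dt-\bar q\,e^{-\epsilon T}\E|\Delta_T| .
\end{equation}
If the competitor has finite cost, then $\int_0^\infty e^{-\epsilon t}\E\Delta_t^2\,dt<\infty$, because $c$ grows at least quadratically. So the last term tends to zero along a sequence of times. Hence $(U,D)$ is optimal, and an optimal competitor has $\hat Y=Y$. Since $dU$ and $dD$ are mutually singular, $\hat U-U=\hat D-D$ is then nondecreasing from zero. Equality of the costs forces it to vanish.

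\emph{Choice of $M$.} Let $\phi$ be smooth and nondecreasing, with $\phi=-q_u$ on $(-\infty,-1]$ and $\phi=q_d$ on $[0,\infty)$. Put $K=\sup|\mathcal L\phi|+\bar q$, where $\mathcal L$ is the generator of $X$. Choose $M$ with
\[
\lambda(M-1)>K+\sup_I|c_x(0,\cdot)| .
\]
Modify $c$ outside $[-M,M]$ by continuing $c_x$ linearly with slope $\lambda$. It suffices to find, for the modified cost, a control with an adjoint process and $|Y|\le M$. Indeed, \eqref{E:adj} then holds for the original cost as well.

\emph{Existence.} The cost equals $\E\int_0^\infty e^{-\epsilon t}(c(Y_t,y_t)+\epsilon q_uU_t+\epsilon q_dD_t)\,dt$, and it is finite for a reflection. A minimizing sequence is therefore bounded in $L^1(e^{-\epsilon t}dt\otimes\P)$. By the theorem of \cite{Ko}, the Ces\`aro means of a subsequence converge almost everywhere. The limit has an admissible version, which is optimal by convexity and Fatou's lemma.

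Let $V$ be a c\`adl\`ag version of $\E_t\int_t^\infty e^{-\epsilon(u-t)}c_x(Y_u,y_u)\,du$. It is well defined because the modified $c_x$ has linear growth. The derivative of the cost when $U$ is perturbed in a bounded monotone direction $\xi$ is $\E\int e^{-\epsilon t}(V_t+q_u)\,d\xi_t$. The directions $\mathbf 1_F\mathbf 1_{[t,\infty)}$ with $F\in\mathcal F_t$ give $V\ge-q_u$. The directions $-(U\wedge j)$, $j\ge1$, then show that $dU$ is carried by $\{V=-q_u\}$. The same argument applies to $D$, so $V$ is an adjoint process.

\emph{The bound.} Fix $s$. On $\{Y_s>M\}$ let
\[
\tau=\inf\{t\ge s:\ Y_t<M+X_t-X_s\ \text{ or }\ X_t-X_s<-1\}.
\]
Then $\tau>s$ and $Y\ge M-1$ on $[s,\tau)$. If $\tau<\infty$, either $V_\tau=q_d$ by \eqref{E:charge}, or $\phi(X_\tau-X_s)=-q_u$. In both cases $V_\tau\ge\phi(X_\tau-X_s)$. Subtracting Dynkin's formula for $\phi$ from \eqref{E:adj}, we get on this event
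\[
V_s-q_d\ge\E_s\int_s^\tau e^{-\epsilon(t-s)}\big(c_x(Y_t,y_t)-K\big)\,dt>0 .
\]
So the event is null. The lower bound is symmetric, and right-continuity gives both bounds for all $s$ simultaneously.
\end{proof}

We call $(Y,V)$ the \emph{response} to $(y,\epsilon)$. Let $C_1$ be a Lipschitz constant of $c_x$ in each variable on $[-M,M]\times I$, and set
\[
\gamma_s=\inf\Big\{u\ge0:\ X_{s+u}-\inf_{[s,s+u]}X>2M\Big\},\qquad\gamma=\gamma_0 .
\]
The variable $\gamma_s$ is independent of $\mathcal F_s$. Its tail decays exponentially, because $\P(X_t>2M)>0$ for some $t$. A path confined to $[-M,M]$ must be pushed down when the noise rises by more than $2M$. This has two consequences:
\begin{itemize}
\item[(F1)] the adjoint process of a response takes the value $q_d$ during $[s,s+\gamma_s]$;
\item[(F2)] two reflections from time $s$ in the same subinterval of $[-M,M]$ coincide after time $s+\gamma_s$.
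\end{itemize}

\begin{lemma}\label{L:frozen}
For $\epsilon\in(0,1]$ and $p\in I$, the response to the constant environment $p$ is reflection in an interval $B_\epsilon(p)=[a,b]\subset[-M,M]$ with $a<b$. It has an adjoint process $v(Y_t)$, where $v$ is nondecreasing and $(C_1\E\gamma)$-Lipschitz, $v(a)=-q_u$ and $v(b)=q_d$.
\end{lemma}

\begin{proof}
For any $a<b$ let $v(x)=\E\int_0^\infty e^{-\epsilon t}c_x(Z^x_t,p)\,dt$, where $Z^x$ is the reflection in $[a,b]$ started at $x$. By Lemma~\ref{L:refl}, $v$ is nondecreasing in $x$ and continuous in $(x,a,b)$. Translating the interval by $u>0$ raises $v(b)$ by at least $\lambda u/\epsilon$. So for each length $d=b-a$ exactly one position gives $v(b)=q_d$, and it depends continuously on $d$.

These intervals contain the solution of $c_x(x,p)=\epsilon q_d$. Hence $v(b)-v(a)\to0$ as $d\to0$. If $\sup_{t\le1}|X_t|\le d/8$, then $Z^b-Z^a\ge d/2$ on $[0,1]$. Hence $v(b)-v(a)\to\infty$ as $d\to\infty$. For some $d$, therefore, $v(a)=-q_u$.

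By the Markov property $v(Z^x_t)$ is an adjoint process. Lemma~\ref{L:response} gives optimality and $[a,b]\subset[-M,M]$. The Lipschitz bound follows from (F2).
\end{proof}

\subsection{Two stability estimates}

The first estimate is pathwise. It is what later gives access to exponentially rare events.

\begin{lemma}\label{L:path}
There is $C_2$ with the following property. Let $\epsilon,\epsilon'\in(0,1]$ and let $(Y,V)$ be the response to $(y,\epsilon)$. Let $s$ be a bounded stopping time and $z$ an $\mathcal F_s$-measurable variable in $I$. Suppose that, for a constant $\zeta$,
\[
|y_t-z|\le\zeta(1+t-s),\qquad t\ge s .
\]
Let $[a,b]=B_{\epsilon'}(z)$ and $\delta>C_2(\zeta+|\epsilon-\epsilon'|)$. Then, almost surely, $a-\delta\le Y_s\le b+\delta$ and
\[
V_s=-q_u\ \Rightarrow\ Y_s\le a+\delta,\qquad V_s=q_d\ \Rightarrow\ Y_s\ge b-\delta .
\]
\end{lemma}

\begin{proof}
Let $Y'$ be the reflection in $[a,b]$ from time $s$, started at $a$ or at $b$. Let $V'=v(Y')$ be as in Lemma~\ref{L:frozen}. We claim that
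\begin{equation}\label{E:claim}
V_s>V'_s\quad\text{on}\quad F=\{Y_s>Y'_s+\delta\}.
\end{equation}
On $F$ define
\[
\tau=\inf\{t\ge s:Y_t-Y'_t<\delta\}\wedge\inf\{t\ge s+1:V_t=q_d\}.
\]
Then $\tau>s$. The difference $Y-Y'$ decreases only through $dD+dU'$. By \eqref{E:charge}, either $V_\tau=q_d$ or $V'_\tau=-q_u$, so $V_\tau\ge V'_\tau$.

Put $m=1+\E\gamma$. By (F1), $\E_{s+u}(\tau-s-u)\le m$ on $\{\tau>s+u\}$. Therefore
\begin{equation}\label{E:age}
\E_s\int_0^{\tau-s}ue^{-\epsilon u}du\le\E_s\int_0^{\tau-s}(\tau-s-u)e^{-\epsilon u}du\le m\E_s\int_0^{\tau-s}e^{-\epsilon u}du .
\end{equation}
Optional stopping in \eqref{E:adj} gives
\[
V_s-V'_s\ge\E_s\int_s^\tau e^{-\epsilon(t-s)}\big(c_x(Y_t,y_t)-c_x(Y'_t,z)+(\epsilon'-\epsilon)V'_t\big)\,dt .
\]
The bracket is at least $\lambda\delta-C_1\zeta(1+t-s)-\bar q|\epsilon-\epsilon'|$. By \eqref{E:age}, the right side is positive if we take $C_2=\max(C_1(1+m),\bar q)/\lambda$. This proves \eqref{E:claim}.

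If $Y'_s=b$, then $V'_s=q_d$, so $F$ is null. If $Y'_s=a$, we get $V_s>-q_u$ on $\{Y_s>a+\delta\}$. The other two statements are symmetric.

It remains to note that the construction is measurable for random $z$. Apply the case of deterministic $z$ with $s=0$, constant $y$, and $Y$ started at an endpoint of its band. It shows that both endpoints of $B_\epsilon(p)$ are $C_2$-Lipschitz in each variable on $(0,1]\times I$. So the band and $v$ depend continuously on $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:band}]
For $\epsilon>0$ everything has been proved; the band is unique because the optimal control is. Let $B_0(p)$ be the limit of $B_\epsilon(p)$ as $\epsilon\to0$. Extend the functions $v$ of Lemma~\ref{L:frozen} by constants outside their bands. They are equi-Lipschitz, so $B_0(p)$ has positive length and a subsequence of them converges uniformly. The reflected processes converge uniformly by Lemma~\ref{L:refl}. Hence reflection in $B_0(p)$ has an adjoint process for $\epsilon=0$, and \eqref{E:verif} applies.

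For a competitor with finite ergodic cost, $\E|\Delta_T|$ is bounded along a sequence $T_j\to\infty$. Since the average cost of a reflection converges,
\[
J_0(\hat U,\hat D)\ge J_0(U,D)+\frac\lambda2\limsup_j\frac1{T_j}\int_0^{T_j}\E\Delta_t^2\,dt .
\]
So reflection in $B_0(p)$ is optimal, and any other optimal reflection has the same stationary law. A reflected process returns to each barrier in finite mean time and then spends a positive time near it. The barriers are thus the extreme points of the support of this law, and the band is unique.
\end{proof}

The second estimate is in mean square. Its weight does not degenerate as $\epsilon\to0$.

\begin{lemma}\label{L:energy}
There are $\beta_0\in(0,1]$ and $C_3$ with the following property. Let $\epsilon\in(0,1]$ and $\beta=\max(\epsilon,\beta_0)$. Let $Y,Y'$ be responses to $(y,\epsilon)$ and $(y',\epsilon)$ on $[s,\infty)$, from the same $\mathcal F_s$-measurable initial position. Then
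\[
\|Y-Y'\|_\beta\le C_3\|y-y'\|_\beta,\qquad\text{where}\quad\|\xi\|_\beta^2=\int_0^\infty\beta e^{-\beta u}\E\xi_{s+u}^2\,du .
\]
\end{lemma}

\begin{proof}
Put $\Delta=Y-Y'$, $\Psi=V-V'$ and $g=c_x(Y,y)-c_x(Y',y')$. By \eqref{E:adj}, $\Psi\,d\Delta\le0$. Apply \eqref{E:ibp} from time $s$ with $k=g-\epsilon\Psi$, and let $T\to\infty$. In the scalar product of $\|\cdot\|_\beta$, we get $\langle g+(\beta-\epsilon)\Psi,\Delta\rangle\le0$. Hence
\begin{equation}\label{E:en}
\lambda\|\Delta\|_\beta\le C_1\|y-y'\|_\beta+(\beta-\epsilon)\|\Psi\|_\beta .
\end{equation}
This settles the case $\beta=\epsilon$.

By (F1) there are stopping times in $[t,t+\gamma_t]$ at which $\Psi\ge0$ and $\Psi\le0$, respectively. Optional stopping at these times gives $|\Psi_t|\le\E_t\int_0^{\gamma_t}|g_{t+u}|\,du$. The conditional Cauchy--Schwarz inequality and Minkowski's inequality yield
\[
\|\Psi\|_\beta\le\Gamma(\beta)\,C_1\big(\|\Delta\|_\beta+\|y-y'\|_\beta\big),\qquad
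\Gamma(\beta)=\int_0^\infty e^{\beta u/2}\P(\gamma>u)^{1/2}du .
\]
Choose $\beta_0$ so small that $\beta_0\Gamma(\beta_0)C_1\le\lambda/2$. Then \eqref{E:en} gives the result with $C_3=1+2C_1/\lambda$.
\end{proof}

\section{Nash equilibrium of the finite-player game}\label{S:nash}

In this section $C$ denotes constants independent of $N$, $\kappa\le1$, $\epsilon\in(0,1]$ and the initial data.

\subsection{Fixed point}

\begin{proposition}\label{P:fixed}
If $2\kappa\ell C_3<\beta_0$, there is a unique Nash equilibrium. Almost surely, for all $i$, $t\ge0$ and $T\ge1$, the state $Y^i$ is a $\delta$-reflection in $B_\epsilon(p_t)$ on $[t,t+T]$, with $\delta=C(\kappa T+1/N)$.
\end{proposition}

\begin{proof}
Map environments $(y^1,\dots,y^N)$ to the responses $Y^i$, and these to the indices \eqref{E:pi}. Since responses are unique, Nash equilibria correspond to fixed points. The set of vectors of environments is complete for $\max_i\|y^i\|_\beta$, with $s=0$. Convolution with $\kappa e^{-\kappa t}$ has norm at most $\kappa/(\kappa+\beta/2)\le2\kappa/\beta_0$ for $\|\cdot\|_\beta$. By Lemma~\ref{L:energy} the map is a contraction.

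By \eqref{E:p}, Lemma~\ref{L:path} applies to player $i$ at every bounded stopping time $s$, with $z=p_s$, $\epsilon'=\epsilon$ and $\zeta=|I|(\kappa+1/N)$. By the optional section theorem, its conclusions hold almost surely for all $s$. In view of \eqref{E:adj}, $Y^i$ satisfies the conditions of a $C(\kappa+1/N)$-reflection in the moving band $B_\epsilon(p_s)$. During $[t,t+T]$ the endpoints of this band move by at most $C\kappa T$.
\end{proof}

\begin{remark}\label{R:trap}
Suppose that $z<\min_{B_\epsilon(z)}f$. For small $\kappa$ and large $N$, Proposition~\ref{P:fixed} gives $\dot p_t>0$ whenever $p_t$ is near $z$. So the index never crosses $z$ downwards, and no equilibrium below $z$ can be selected from all initial data. Apart from borderline cases of equality, condition (a) of Definition~\ref{D:dom} is therefore necessary for Theorem~\ref{T:select}.
\end{remark}

\subsection{Proof of Theorem~\ref{T:nash}}

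We omit $\epsilon$ from the notation and put $e^i_t=|Y^i_t-Z^i_t(p_t)|$.

\emph{Step 1: the tracking error.} Let $Y^{i,s}$ be the reflection of $X^i$ in $B(p_s)$ from time $s$, with initial position $Y^i_s$. Let $\gamma^i_s$ be the time $\gamma_s$ for $X^i$. We pass from $Y^i$ to $Y^{i,s}$, then to $Z^i(p_s)$, and then to $Z^i(p_{s+u})$. Lemma~\ref{L:refl} and (F2) give
\[
e^i_{s+u}\le|Y^i_{s+u}-Y^{i,s}_{s+u}|+e^i_s\mathbf 1_{\{\gamma^i_s\ge u\}}+C|p_{s+u}-p_s| .
\]
Take the $L^2$ norm in $(\omega,s,u)$, with $s$ uniform on $[0,S]$ and $u$ exponential with parameter $\beta$. Then take the upper limit as $S\to\infty$.

The left side gives $\|e^i_t\|_*$, because $e^i$ is bounded. Since $|p_{s+u}-p_s|^2\le u\int_s^{s+u}\dot p_t^2\,dt$, the increment $p_{s+u}-p_s$ gives at most $\sqrt2\,\|\dot p_t\|_*/\beta_0$. By Lemma~\ref{L:energy} and \eqref{E:p}, the first term on the right then gives at most $C(\|\dot p_t\|_*+1/N)$. By independence, the middle term gives at most $(1-\E e^{-\gamma})^{1/2}\|e^i_t\|_*$, which can be absorbed on the left. Thus
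\begin{equation}\label{E:track}
\|e^i_t\|_*\le C\big(\|\dot p_t\|_*+1/N\big).
\end{equation}

\emph{Step 2: a uniform law of large numbers.} For $z\in I$ let
\[
\xi_t(z)=\frac1N\sum_if(Z^i_t(z))-\E f(Z^1_t(z)).
\]
The maps $z\mapsto f(Z^i_t(z))$ are independent, identically distributed and $C$-Lipschitz. So $\xi_t(z)$, and $\partial_z\xi_t(z)$ for almost every $z$, are averages of $N$ bounded, centred, independent variables. For a fixed $z_0\in I$ we have $\sup_I|\xi_t|\le|\xi_t(z_0)|+\int_I|\partial_z\xi_t|\,dz$. Hence $\E\sup_I\xi_t^2\le C/N$. By (F2),
\[
\sup_{z\in I}|\E f(Z^1_t(z))-R(z)|\le|I|\P(\gamma\ge t)\longrightarrow0 .
\]
Together with \eqref{E:p} and \eqref{E:track}, this shows that
\begin{equation}\label{E:ode}
\dot p_t=\kappa\big(R(p_t)-p_t+\omega_t\big),\qquad\|\omega_t\|_*\le C_4\big(\|\dot p_t\|_*+N^{-1/2}\big),
\end{equation}
for a bounded process $\omega$ and a constant $C_4$.

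\emph{Step 3: conclusion.} Multiply \eqref{E:ode} by $\dot p_t$. The term $(R(p_t)-p_t)\dot p_t$ is the derivative of a bounded function of $p_t$, so its time average vanishes. The Cauchy--Schwarz inequality gives $\|\dot p_t\|_*\le\kappa\|\omega_t\|_*$.

Choose $\kappa_0\le1$ with $2\kappa_0\ell C_3<\beta_0$ and $2\kappa_0C_4\le1$. Then $\|\omega_t\|_*\le2C_4N^{-1/2}$ and $\|R(p_t)-p_t\|_*\le2\|\omega_t\|_*$. Proposition~\ref{P:fixed} and \eqref{E:track} give the remaining assertions. \qed

\section{Selection of the equilibrium}\label{S:select}

From now on Assumption~\ref{A:2} holds, for a fixed $\epsilon\in[0,1]$, and the players use the discount $\epsilon_N\to\epsilon$.

\subsection{Exponential moments}

For $x\in B_\epsilon(p)$ let $Z^x$ be the reflection in this band started at $x$, and put
\[
\Lambda_T(x,p,\theta)=\frac1T\log\E\exp\Big(\theta\int_0^Tf(Z^x_t)\,dt\Big).
\]

\begin{lemma}\label{L:Lambda}
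As $T\to\infty$, $\Lambda_T(x,p,\theta)$ converges to a continuous function $\Lambda(p,\theta)$, uniformly in $x$, $p$ and bounded $\theta$. The function $G(p,\cdot)$ is continuous and strictly increasing, with limits $\min_{B_\epsilon(p)}f$ and $\max_{B_\epsilon(p)}f$. The map $\vartheta$ is continuous, and
\begin{equation}\label{E:sign}
H(p,\theta):=\Lambda(p,\theta)-\theta p\quad\text{has the sign of}\quad\theta\,(\theta-\vartheta(p))\qquad(\theta\ne0).
\end{equation}
\end{lemma}

\begin{proof}
We use the small deviation theorem of \cite{Si}; see also \cite[Proposition 1.1]{AD}. It implies that a L\'evy process satisfying Assumption~\ref{A:2}(i) stays in any given neighbourhood of zero during $[0,1]$ with positive probability. This applies to $X_t-ut$ for every $u\in\R$.

Fix $p$. A path that goes linearly from $x$ to $x'$ inside the band in unit time, and then stays at $x'$, is its own reflection. Use a finite net of slopes and the Lipschitz property of reflection. For $\zeta>0$ and $T\ge1$ we obtain $\alpha(\zeta,T)>0$ such that
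\begin{equation}\label{E:reach}
\P\big(|Z^x_t-x'|\le\zeta\text{ for all }t\in[1,T]\big)\ge\alpha(\zeta,T),\qquad x,x'\in B_\epsilon(p).
\end{equation}

\emph{Convergence.} By the Markov property $T\sup_x\Lambda_T$ is subadditive, so $\sup_x\Lambda_T$ has a limit $\Lambda$. By Lemma~\ref{L:refl}, $\Lambda_T$ is $|\theta|\ell$-Lipschitz in $x$. Apply \eqref{E:reach} at time $1$, with $x'$ a maximizer of $\Lambda_T$:
\[
(T+1)\inf_x\Lambda_{T+1}\ge\log\alpha(\zeta,1)-|\theta|\sup|f|+T\Big(\sup_x\Lambda_T-|\theta|\ell\zeta\Big).
\]
Hence $\inf_x\Lambda_T\to\Lambda$ as well. By Lemma~\ref{L:refl}, $\sup_x\Lambda_T$ and $\inf_x\Lambda_T$ are Lipschitz in $(p,\theta)$ on compact sets, uniformly in $T$. This gives uniform convergence and continuity.

\emph{Strict monotonicity.} Write $R=R_\epsilon(p)$. By (F2), the function $\chi(x)=\int_0^\infty(\E f(Z^x_t)-R)\,dt$ is bounded. The additive functional
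\[
Q_T=\chi(Z^x_T)-\chi(x)+\int_0^T(f(Z^x_t)-R)\,dt
\]
has mean zero. Choose $x'$ in the band with $f(x')\ne R$. For small $\zeta$ and large $T$, we have $|Q_T|\ge1$ on the event in \eqref{E:reach}. Since $e^u-1-u\ge0$ and $Q_T$ is bounded, there is $C$ such that, for all $x$ and $\theta$,
\[
1+\alpha(\zeta,T)\big(e^{-|\theta|}-1+|\theta|\big)\le\E e^{\theta Q_T}\le e^{C\theta^2}.
\]
Iterating, $0<\Lambda(p,\theta)-\theta R\le C\theta^2$ for $\theta\ne0$. So $G(p,\cdot)$ is continuous, and $G-R$ has the sign of $\theta$. It is nondecreasing because $\Lambda(p,\cdot)$ is convex and vanishes at zero. If it took the same value at two points of the same sign, convexity would make it constant between zero and these points. It would then equal $R$ there, which is impossible.

\emph{Limits.} The Markov property gives $\Lambda\ge\inf_x\Lambda_T$. By \eqref{E:reach}, for $\theta>0$ and any $x'$ in the band,
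\[
G(p,\theta)\ge\frac{\log\alpha(\zeta,T)}{\theta T}+\frac{(T-1)(f(x')-\ell\zeta)-\sup|f|}T .
\]
Let $\theta\to\infty$, then $T\to\infty$ and $\zeta\to0$. As $G$ is at most the maximum of $f$ on the band, this identifies the limit at $+\infty$. The other limit is symmetric.

Finally, $G(p,\theta)-p$ has the sign of $\theta-\vartheta(p)$, which is \eqref{E:sign}. It also shows that $\{\vartheta>\theta\}$ and $\{\vartheta<\theta\}$ are open in $I$.
\end{proof}

\begin{lemma}\label{L:block}
Let $\varphi\in C^1(\R)$, and let $K\subset I$ be a compact set on which $H(p,\varphi'(p))<0$. For every large enough $T$, eventually, for all $t\ge0$,
\[
\E_t\exp\big(n(\varphi(p_{t+T})-\varphi(p_t))\big)\le\tfrac12\quad\text{on }\{p_t\in K\}.
\]
If instead $H(p,\varphi'(p))>0$ on $K$, the same holds with $\ge2$ in place of $\le\frac12$.
\end{lemma}

\begin{proof}
Let $\tilde Y^i$ be the reflection of $X^i$ in $B_\epsilon(p_t)$ from time $t$, started at the point of the band nearest to $Y^i_t$. By Propositions~\ref{P:band} and~\ref{P:fixed} and Lemma~\ref{L:refl}, almost surely
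\[
|Y^i_u-\tilde Y^i_u|\le C\big(\kappa T+1/N+|\epsilon_N-\epsilon|\big),\qquad t\le u\le t+T .
\]
Put $\theta=\varphi'(p_t)$. By \eqref{E:p},
\begin{align*}
n\big(\varphi(p_{t+T})-\varphi(p_t)\big)&=\sum_i\int_t^{t+T}\varphi'(p_u)\big(f(Y^i_u)-p_u\big)\,du\\
&=\sum_i\theta\int_t^{t+T}\big(f(\tilde Y^i_u)-p_t\big)\,du+NT\,\mathcal E .
\end{align*}
For fixed $T$, the error $\mathcal E$ has a deterministic bound that tends to zero as $\kappa\to0$ and $N\to\infty$. Given $\mathcal F_t$, the processes $\tilde Y^i$ are independent. The logarithm of the conditional expectation, divided by $NT$, therefore differs by at most this bound from
\[
\frac1N\sum_i\Lambda_T(\tilde Y^i_t,p_t,\theta)-\theta p_t .
\]
By Lemma~\ref{L:Lambda}, for large $T$ this is uniformly close to $H(p_t,\varphi'(p_t))$, which is bounded away from zero on $K$. The claims follow for large $N$.
\end{proof}

\subsection{Comparison of occupation frequencies}

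For $T\ge1$ put $r=\kappa T|I|$ and $O_x=[x-r,x+r]$. The index moves by at most $r$ in time $T$. Below, $o(1)$ refers to $S\to\infty$ with all other parameters fixed.

\begin{lemma}\label{L:balance}
Let $K\subset I$ be a compact interval, $g\colon K\to\R$ continuous and $\eta>0$. If $g\le\vartheta$ on $K$, then for every large enough $T$, eventually,
\begin{equation}\label{E:balance}
\mu_S(O_y)\le\exp\Big(-n\int_x^yg(z)\,dz+n\eta\Big)\mu_S(O_x)+o(1)
\end{equation}
for all $x\le y$ in $K$. If $g\ge\vartheta$ on $K$, the same holds for all $y\le x$ in $K$.
\end{lemma}

\begin{proof}
We prove the first claim; the second is its mirror image. Divide $K$ into finitely many closed intervals $K_j$, and choose $\theta_j\ne0$ with
\[
g-\frac\eta{2|I|}\le\theta_j<g\quad\text{on }K_j .
\]
Fix $j$, write $\theta=\theta_j$, and take $x\le y$ in $K_j$. By \eqref{E:sign}, $H(\cdot,\theta)$ has the sign of $-\theta$ on a compact neighbourhood of $K_j$ in $I$. Eventually this neighbourhood contains $I\cap[x,y+r]$ for all such $x,y$.

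Consider the bounded nondecreasing function
\[
\Phi(z)=\sgn(\theta)\exp\big(n\theta\,((z\vee x)\wedge(y+r))\big),
\]
and let $d_t=\E_t\Phi(p_{t+T})-\Phi(p_t)$. Then
\[
d_t\le\begin{cases}
0,&p_t<x-r,\\
e^{n\theta x+2n|\theta|r},&p_t\in O_x,\\
-\frac12e^{n\theta p_t},&x+r<p_t\le y+r,\\
0,&p_t>y+r .
\end{cases}
\]
The first two lines use $|p_{t+T}-p_t|\le r$. In the last line $\Phi(p_t)$ is the maximum of $\Phi$. In the third line $p_{t+T}\ge x$, so $\Phi(p_{t+T})\le\sgn(\theta)e^{n\theta p_{t+T}}$, and Lemma~\ref{L:block} applies with $\varphi(z)=\theta z$.

Since $\Phi$ is bounded, $S^{-1}\int_0^S\E d_t\,dt\to0$. Hence
\[
\mu_S(O_y\setminus O_x)\le2e^{3n|\theta|r-n\theta(y-x)}\mu_S(O_x)+o(1).
\]
If $O_y$ meets $O_x$, the exponential is at least one. So in all cases
\[
\mu_S(O_y)\le3e^{3n|\theta|r-n\theta(y-x)}\mu_S(O_x)+o(1).
\]
For general $x\le y$, chain these inequalities through the division points. Their number is fixed, while $r\to0$ and $n\to\infty$ as $\kappa\to0$. This gives \eqref{E:balance}.
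\end{proof}

\subsection{Proofs of Theorems~\ref{T:ld} and~\ref{T:select}}

\begin{proof}[Proof of Theorem~\ref{T:ld}\textup{(i)}]
For $k\ge1$ let $g_k=\vartheta\wedge k$ to the right of $p^*$ and $g_k=\vartheta\vee(-k)$ to the left. By Definition~\ref{D:dom}(a), $g_k$ is finite and continuous. The continuous functions $W_k(y)=\int_{p^*}^yg_k$ increase to $W$. So $W$ is lower semicontinuous, and the minimum of $W_k$ on any compact set converges to that of $W$.

Given $\eta>0$, apply Lemma~\ref{L:balance} on each side of $p^*$. For large $T$, eventually,
\begin{equation}\label{E:rel}
\mu_S(O_y)\le e^{-n(W_k(y)-\eta)}\mu_S(O_{p^*})+o(1),\qquad y\in I .
\end{equation}
Any subinterval of $I$ is covered by at most $1+|I|/r\le n$ sets $O_y$ centred in it, and eventually $n\le e^{n\eta}$. If $w<\min_AW$, choose $k$ and $\eta$ with $\min_AW_k\ge w+2\eta$. Covering $A$ gives the upper bound.

For the lower bound, choose $y$ in the interior of $A$ and $\eta>0$ with $W(y)+4\eta\le w$. Take $k$ with $\min_IW_k\ge-\eta$. Covering $I$ and using \eqref{E:rel}, we find
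\[
1\le e^{3n\eta}\mu_S(O_{p^*})+o(1).
\]
Lemma~\ref{L:balance} with $g=\vartheta$, between $y$ and $p^*$, gives
\[
\mu_S(O_{p^*})\le e^{n(W(y)+\eta)}\mu_S(O_y)+o(1).
\]
One large $T$ serves for both inequalities. Eventually $O_y\subset A$, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ld}\textup{(ii)}]
Let $\zeta>0$ be small compared with $\eta$.

\emph{Upper bound.} By symmetry, assume that $w^\circ=\int_{p^\circ}^{z_+}\vartheta$. Take an increasing $\varphi\in C^1(\R)$ with $\varphi(z_-)=0$ and $\varphi'=\vartheta^++\zeta$ on $[z_-,z_+]$. By \eqref{E:sign}, $H(p,\varphi'(p))>0$ there. By Lemma~\ref{L:block}, the sequence $e^{n\varphi(p_{jT})}$ has conditional mean increments at least $1$ while $p_{jT}\in(z_-,z_+)$. Up to and including its first exit from this interval, the sequence is at most $e^{n\varphi(z_++r)}$. Optional stopping gives, eventually,
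\[
\E\tau\le Te^{n\varphi(z_++r)}\le e^{n(w^\circ+\eta/4)} .
\]
So $\P(\tau>e^{n(w^\circ+\eta)})\le e^{-3n\eta/4}$.

\emph{Lower bound.} Put $x=p^\circ+\zeta$ and $y=z_+-\zeta$. Take an increasing $\varphi\in C^1(\R)$ with $\varphi(x)=0$ and $\varphi'=(1-\zeta)\vartheta$ on $[x,y]$. Then $H(p,\varphi'(p))<0$ on $[x,y]$, and $\varphi(y)\ge w^\circ-\eta/8$ if $\zeta$ is small.

Let $\Phi(z)=e^{n\varphi((z\vee x)\wedge y)}$. As in Lemma~\ref{L:balance}, the conditional mean increment of $\Phi(p_{jT})$ is nonpositive unless $p_{jT}\in O_x$, where it is at most $e^{n\varphi(x+2r)}$. Since $\Phi(p_0)=1$, optional stopping gives
\[
\P\Big(\max_{j\le k}p_{jT}\ge y\Big)\le\big(1+ke^{n\varphi(x+2r)}\big)e^{-n\varphi(y)} .
\]
Eventually $r\le\zeta$, and then reaching $z_+$ by time $kT$ implies the event on the left. With $k=\lceil e^{n(w^\circ-\eta)}\rceil$, the right side is eventually at most $e^{-3n\eta/4}$. The same holds for $z_-$. The three exceptional probabilities eventually add up to at most $e^{-n\eta/2}$.
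\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:select}]
Take an open interval $O\ni p^*$ whose closure is interior to $I$ and contains no other equilibrium. By strict dominance and lower semicontinuity, $\min_{I\setminus O}W>0$. Theorem~\ref{T:ld}(i) gives $w>0$, $\kappa_1$ and $N_1$ such that
\[
\|\mathbf 1_{\{p_t\notin O\}}\|_*^2\le2e^{-Nw/\kappa},\qquad\kappa\le\kappa_1,\ N\ge N_1 .
\]
By Proposition~\ref{P:band} and Lemma~\ref{L:refl}, $Z^i_t(\epsilon,p)$ and $R_\epsilon(p)$ are Lipschitz in $(\epsilon,p)$. Theorem~\ref{T:nash}, applied with $\epsilon_N$, therefore gives
\[
\|R_\epsilon(p_t)-p_t\|_*+\max_i\|Y^i_t-Z^i_t(\epsilon,p_t)\|_*\le C\big(N^{-1/2}+|\epsilon_N-\epsilon|\big).
\]
By compactness, for each $\zeta>0$ there is $C_\zeta$ such that
\[
|p-p^*|\le\zeta+C_\zeta|R_\epsilon(p)-p|+|I|\mathbf 1_{\{p\notin O\}},\qquad p\in I .
\]
Under the additional hypothesis of the theorem, this also holds with $\zeta=0$. The three displays give the assertions about $\|p_t-p^*\|_*$. Those about $Y^i$ follow from $|Z^i_t(\epsilon,p_t)-Z^i_t(\epsilon,p^*)|\le C|p_t-p^*|$.
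\end{proof}

\section{Examples}\label{S:ex}

Both examples concern ergodic equilibria, so $\epsilon=0$. In both, $f$ is truncated outside $[-M,M]$.

\subsection{A moving target: the jumps decide}

Let $c(x,p)=(x-k(p))^2$ with $k$ bounded and Lipschitz, and let $f(x)=x$. Then $B_0(p)=k(p)+[a,b]$, where $[a,b]$ is the band for the cost $x^2$. Since the adjoint process is bounded, \eqref{E:adj} shows that $c_x$ has stationary mean zero. Thus $R_0=k$ \emph{for every L\'evy process}. On the other hand, under Assumption~\ref{A:2}(i),
\[
\vartheta(p)=G_0^{-1}\big(p-k(p)\big),
\]
where $G_0\colon\R\to(a,b)$ is the function $G$ of the reflection in $[a,b]$. It does depend on the process.

Let $X$ be strictly stable, with index in $(1,2)$ and $\rho=\P(X_1>0)<1/2$. Its reflection in $[0,d]$ has stationary mean $\rho d$; see \cite[Section 5.2]{O}. Hence $|a|<b$. Let $\psi$ be odd and Lipschitz on $[-1,1]$, with $\psi(1)=0$, $0<\psi\le1$ on $(0,1)$ and $\psi=1$ on $[1/3,2/3]$. For $0<m<|a|$ put
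\[
k(p)=p+m\psi(p)\quad(|p|\le1),\qquad k(p)=\sgn p\quad(|p|>1).
\]
The equilibria are $-1$, $0$ and $1$, and the outer two are stable. All three have the same ergodic cost. The function $\vartheta$ is finite on $[-1,1]$, and
\[
\int_{-1}^1\vartheta(p)\,dp=\int_0^1\big(G_0^{-1}(m\psi(p))+G_0^{-1}(-m\psi(p))\big)\,dp\longrightarrow-\infty\quad\text{as }m\uparrow|a| .
\]
Indeed, the first summand stays bounded because $|a|<b$. The second is nonpositive and tends to $-\infty$ on $[1/3,2/3]$.

For $m$ near $|a|$ the equilibrium $1$ is therefore strictly dominant, and Theorem~\ref{T:select} selects it. If $X$ is replaced by $-X$, the map $R_0$ and the equilibrium costs are unchanged, but $-1$ is selected.

This stationary game is a potential game, and its potential as a function of the mean is, up to a constant, $2\int_0^p(z-k(z))\,dz$. Multiply $\psi$ on $[-1,0]$ by a factor slightly larger than one. The potential then has its unique minimum at $-1$, while $X$ still selects $1$. So long-run selection through a slow index differs from minimization of the potential.

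\subsection{A multiplicative cost for a strictly stable process}

Let $X$ be strictly stable with index $\alpha\in(1,2)$. Take $f(x)=x^2$ and $c(x,p)=x^2h(p)$, with $h$ locally Lipschitz and bounded away from zero. The case $h(p)=1+|p|$ appears in \cite[Section 5.2]{O}.

Let $[a,b]$ be the band for $h=1$, and let $G_1$ be the corresponding function $G$. By self-similarity, $B_0(p)=s(p)[a,b]$ with $s(p)=h(p)^{-1/(1+\alpha)}$. Reflection in this band is reflection in $[a,b]$ with space scaled by $s$ and time by $s^\alpha$. Therefore $G(p,\theta)=s^2G_1(s^{2+\alpha}\theta)$, and
\[
R_0(p)=s(p)^2G_1(0),\qquad\vartheta(p)=s(p)^{-2-\alpha}\,G_1^{-1}\Big(\frac p{s(p)^2}\Big).
\]
One function $G_1$ thus determines the quasi-potential for every $h$. A given ratio $p/R_0(p)$ has more weight where the band is narrow, because there the states both fluctuate less and mix faster.

\end{document}
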